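# The Query Complexity of Near-Optimal Policies for Comparison-Based and for Implicit Stochastic Monotone Dynamic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Halman gave relative approximation schemes for stochastic dynamic programs (DPs) whose distributions are accessed through CDF oracles or through samples. Both schemes approximate each of the $T$ CDFs to relative accuracy of order $\epsilon/T$. We determine how much of this information a $(1+\epsilon)$-optimal policy needs, for cost-minimizing monotone DPs, when all queries are made before the policy is run.

Our main model weakens both of Halman's: a query reveals only whether one fresh demand exceeds a chosen threshold. Let $U$ bound the support sizes, let $\gamma$ bound the endpoint probabilities from below, and let $R$ bound the ratio of the largest possible total cost to the optimum. For small $\epsilon$ and $\gamma$, and for $U$ and $R$ above fixed polynomials in the other parameters, the necessary and sufficient number of comparisons is

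$$\Theta\Big(\frac{T\log U}{\epsilon^3}\Big(H^3+\frac{G^3}{\gamma}\Big)\Big),\qquad H=\min\{T,\sqrt{T\ln R}\},\quad G=\min\Big\{T,\frac{\ln R}{\ln(1/\gamma)}\Big\}.$$

In the same regime we determine the number of exact CDF calls within a factor $O(\log\log(1/\gamma))$. Halman's count is optimal when $R$ is unrestricted, even for randomized algorithms. When $R$ is polynomial, its factor $T^2$ can be reduced to $T^{3/2}$ and no further, up to logarithms.

**Keywords:** Approximation algorithms, dynamic programming, lower bounds, threshold queries.

## 1 Introduction

**Stochastic dynamic programs.** A system starts in a given state $I_1$ and runs for $T$ periods. In period $t$ the controller sees the state $I_t$ and picks an action $x_t\in\mathcal A_t(I_t)$. A demand $D_t$ is then drawn, a cost $g_t(I_t,x_t,D_t)\ge0$ is paid, and the state becomes $I_{t+1}=f_t(I_t,x_t,D_t)$. The terminal cost is $g_{T+1}(I_{T+1})\ge0$. State and action spaces are finite sets of integers, and the demands are independent.

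The optimal expected cost is $z^*=z_1(I_1)$, where $z_{T+1}=g_{T+1}$ and

$$z_t(I)=\min_{x\in\mathcal A_t(I)}C_t(I,x),\qquad C_t(I,x)=E\big[g_t(I,x,D_t)+z_{t+1}(f_t(I,x,D_t))\big].\tag{1}$$

A policy $\pi$ is *$(1+\epsilon)$-optimal* if its expected cost $J(\pi)$ is at most $(1+\epsilon)z^*$. Following Halman [Hal20], we always make the following assumption.

**Condition 1.** Each $D_t$ takes values in a known integer interval $[A_t,\dots,B_t]$ with at least two and at most $U$ points, on which $f_t$ and $g_t$ are defined. Each endpoint has probability at least a known $\gamma>0$.

**Monotone and convex DPs.** We consider two classes.

**Condition 2 (Monotone DP).** The function $g_{T+1}$ is nondecreasing. The functions $f_t,g_t$ are nondecreasing in $I$ and monotone in $x$, and $\mathcal A_t(I)\subseteq\mathcal A_t(I')$ whenever $I\ge I'$. As functions of the demand, $f_t$ is monotone and $g_t$ is a sum of nonnegative monotone functions.

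**Condition 3 (Convex DP).** The DP satisfies Condition 7(iii) of [Hal20]. In particular, the state spaces are intervals, $f_t$ is affine, and $g_t$ is convex in the demand.

Under Condition 2, backward induction shows that every $z_t$ is nondecreasing, whatever the distributions are. Decreasing DPs are covered by negating the state.

**On the access to the demand.** Let $F_t$ be the cumulative distribution function (CDF) of $D_t$. An *implicit stochastic* DP allows *CDF calls*, which return $F_t(y)$ for chosen $t$ and $y$. A *sample-based* DP allows independent draws of $D_t$. These are the two models of [Hal20].

A *comparison-based* DP allows only *comparisons*: the algorithm chooses $t$ and $y$ and learns whether a fresh draw of $D_t$ is at most $y$. A vendor who tries a stock level and records only whether a shortage occurred gets this information. One CDF call or one sample simulates one comparison.

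In every model the algorithm knows all data except the distributions. It may be adaptive and randomized. After its last query it returns a policy, which may itself be randomized and depend on the history, but which makes no further queries.

**Approximation schemes.** The schemes of [Hal20] first replace each CDF by a $(1+O(\epsilon/T))$-approximation. This takes

$$O\big(T^2\epsilon^{-1}\log(1/\gamma)\log U\big)\tag{2}$$

CDF calls, or $O(T^2\log(T/\delta)/(\gamma\epsilon)^2)$ samples per period for confidence $1-\delta$. The accompanying lower bound [Hal20, Thm. 1.4] concerns one period and does not grow with $1/\epsilon$. We ask whether a good policy needs so precise a picture of every distribution.

### 1.1 Our results

The answer depends on one more parameter. Let $\bar V$ be the largest total cost of a feasible trajectory from $I_1$ with demands in the intervals $[A_t,\dots,B_t]$. A *range bound* is a number $R$, known to the algorithm, such that $\bar V\le Rz^*$. We write $R=\infty$ if none is given. Put

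$$\Lambda=\ln R,\qquad H=\min\{T,\sqrt{T\Lambda}\},\qquad G=\min\Big\{T,\frac{\Lambda}{\ln(1/\gamma)}\Big\}.$$

These are two effective horizons. A relative error in the middle of every distribution can be amplified about $H$ times, and one at tail probability $\gamma$ about $G$ times.

**Theorem 1.1.** *There are absolute constants $\epsilon_0,C_0>0$ with the following property. Suppose*

$$T\ge2,\quad\gamma\le\tfrac1{16},\quad\epsilon\le\epsilon_0,\quad R\ge(T/\gamma)^{C_0},\quad U\ge\big(T/(\gamma\epsilon)\big)^{C_0}.\tag{3}$$

*Consider an algorithm that returns a $(1+\epsilon)$-optimal policy with probability at least $2/3$ for every comparison-based monotone DP with these parameters. In the worst case it makes*

$$\Omega\Big(\frac{T\log U}{\epsilon^3}\Big(H^3+\frac{G^3}{\gamma}\Big)\Big)$$

*comparisons. If it chooses its queries nonadaptively, it makes $\Omega(TU)$.*

**Theorem 1.2.** *Let $\gamma\le1/16$, $R\ge1/\gamma$ and $0<\epsilon,\delta<1$. For every comparison-based monotone DP, a $(1+\epsilon)$-optimal policy can be found with probability at least $1-\delta$ using*

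$$O\Big(\frac{T}{\epsilon^3}\Big(H^3+\frac{G^3}{\gamma}\Big)\log\frac{TU}{\gamma\epsilon\delta}\Big)$$

*comparisons.*

Under (3) and with $\delta=1/3$, the two bounds agree within a constant factor in all five parameters. For $R=\infty$ the complexity is $\Theta(T^4\log U/(\gamma\epsilon^3))$. For $R$ polynomial in $T/\gamma$ it is $(T^{5/2}+T/\gamma)/\epsilon^3$, up to logarithmic factors.

The same construction and the same analysis apply to exact oracles.

**Theorem 1.3.** *Consider implicit stochastic monotone DPs.*

*(i) Under (3), finding a $(1+\epsilon)$-optimal policy with probability at least $2/3$ requires*

$$\Omega\Big(\frac{T\log U}{\epsilon}\min\Big\{T\ln\frac1\gamma,\ \sqrt{T\Lambda}+\Lambda\Big\}\Big)$$

*CDF calls in the worst case.*

*(ii) If $\gamma\le1/16$, $R\ge1/\gamma$ and $0<\epsilon<1$, a deterministic algorithm finds such a policy with*

$$O\Big(\frac{T\log U}{\epsilon}\min\Big\{T\ln\frac1\gamma,\ \sqrt{T\Lambda}+\Lambda\ln\ln\frac1\gamma\Big\}\Big)$$

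*CDF calls.*

Thus, without a range bound, no factor of (2) can be improved, including the two logarithms.

The sample bound of [Hal20] is the same for monotone and convex DPs. Comparisons separate the two classes.

**Theorem 1.4.** *Let $0<\epsilon,\delta<1$. For every comparison-based convex DP, a $(1+\epsilon)$-optimal policy can be found with probability at least $1-\delta$ using $O\big(T^3\gamma^{-1}\epsilon^{-2}\log U\log(TU/\delta)\big)$ nonadaptive comparisons.*

Under the encoding assumptions of [Hal20], our algorithms run in time polynomial in the input size and the stated query bound. So does each evaluation of the returned policy.

**Technique used.** The hard DP hides up to order $T/\epsilon$ small decisions in each pair of periods, and more in the case of exact oracles. Each decision depends on a single CDF value, at a threshold that has to be found by search. The terminal cost grows exponentially with the number of bad events, so the losses from different periods add up relative to $z^*$.

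For the upper bounds we propagate a slightly concave power of the cost-to-go function. By Hölder's inequality, the loss per period is then quadratic in the CDF error. The range is paid for only once.

### 1.2 Relevance to existing literature

**Data-driven DPs and inventory control.** The closest work is [Hal20], which builds on the framework of [HKL+14]. Relative-error sample bounds for inventory models with linear costs appear in [LRS07, CSL19]. Better dependence on the horizon is known for additive error [XMX24, QSZ26], and censored demand is studied in [QSZ26, HFZZ26]. These results use the structure of particular inventory models and do not cover monotone DPs.

**Threshold queries.** The exponent 3 is familiar for a single distribution. Finding a posted price with additive error $\epsilon$ takes $\tilde\Theta(\epsilon^{-3})$ comparisons [PSTW23], and the underlying hard instance goes back to [KL03]. Uniform estimation of one CDF has the same exponent [MN21, DLS26]. Multiplicative guarantees for pricing are studied in [TWZ26].

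Uniform estimation to accuracy $\gamma\epsilon/T$, followed by the scheme of [Hal20], would use $\tilde O(T^4/(\gamma\epsilon)^3)$ comparisons. Our search routine is a variant of noisy binary search [KK07, GP24].

**Accumulation of errors.** Savings of a square root of the horizon occur in the variance analysis of Markov decision processes [AMK13] and in the composition theorems of differential privacy [DRV10]. Our Hölder step is the standard Rényi change of measure [ACD15, Mir17]. It cannot be applied directly, because two close CDFs may have different atoms. Monotonicity lets us apply it on the scale of quantiles.

| Access | Class | Order of the bound for $R=\infty$ | Status under (3) |
|---|---|---|---|
| CDF calls | monotone | $T^2\epsilon^{-1}\log(1/\gamma)\log U$ | upper bound [Hal20], matching lower bound here |
| Comparisons | monotone | $T^4\gamma^{-1}\epsilon^{-3}\log U$ | both bounds here |
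| Comparisons | convex | $T^3\gamma^{-1}\epsilon^{-2}\log^2U$ | upper bound here |

Table 1: Total number of queries for a $(1+\epsilon)$-optimal policy, at constant confidence.

Our lower bounds concern policies prepared in advance. They make no claim about estimating $z^*$ alone, or about controllers that query after seeing the state.

### 1.3 Our contribution

On the negative side, we give one family of monotone DPs that forces an algorithm to resolve a constant fraction of the steps of all its CDFs. On the positive side, we show that relative accuracy of order $\epsilon/H$ suffices in place of $\epsilon/T$, and we quantify how much less is needed in the tails. Together these locate the limit of the CDF-compression approach of [Hal20] and show that no other approach does better with comparisons.

### Preliminaries

A Markov policy is *$K$-greedy* if it always takes an action with $C_t(I,x)\le Kz_t(I)$. We use two published results.

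**Theorem 1.5** ([HKL+14, Thm. 3.3 and Prop. 9.1]). *Monotone and convex DPs with explicitly listed distributions admit a fully polynomial time approximation scheme. In particular, the action of a $(1+\epsilon')$-greedy policy at a given state can be computed in time polynomial in the input size and $1/\epsilon'$. In a convex DP every $z_t$ is convex.*

**Theorem 1.6** ([KB80]). *A binomial variable with parameters $s,\mu$ is at most $\lceil s\mu\rceil$ with probability at least $1/2$.*

## 2 Impossibility results

In this section we prove Theorem 1.1 and Theorem 1.3(i).

### 2.1 A family of hard DPs

The DP has $S$ stages of two periods each. In a stage, two demands are loaded into a container of size $W$. After seeing the first demand, the controller may pay a fee to remove one unit. The terminal cost depends on the number of overflows.

**Parameters.** Take integers $S,k,L\ge1$ and reals $0<p\le1/2$, $0<\eta\le1$ and $0<h\le S$. For $j=1,\dots,k$ define

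$$r=1+\eta,\qquad a_j=p\eta r^{-j},\qquad b_j=a_{k+1-j}.$$

The product $a_jb_j$ does not depend on $j$. Put

$$\Delta=\sum_ja_jb_j=kp^2\eta^2r^{-k-1},\qquad q=p^2r^{-k}+\Delta/\eta,$$

$$\theta=\frac hS,\qquad\lambda=1+\frac\theta q,\qquad\mu=\frac{\lambda q+\Delta}{1+\theta},\qquad n_0=\lceil S\mu\rceil+2.$$

We require

$$k\eta\ge1,\qquad h\eta\le1,\qquad r^k\le8\lambda.\tag{4}$$

Since $\Delta/q=k\eta^2/(r+k\eta)$, it follows that

$$\eta/3\le\Delta/q\le\eta.\tag{5}$$

**Demands.** Let $\ell=L+2$ and $W=(k+2)\ell$. For each $i\le S$ and $j\le k$ there are a hidden position $u_{ij}\in\{1,\dots,L\}$ and a hidden bit $\sigma_{ij}\in\{0,1\}$. Put $y_{ij}=j\ell+u_{ij}$.

Every demand equals $1$ with probability $1-p$ and equals $W-2$ with probability $pr^{-k}$. The remaining mass is placed as follows:

$$\operatorname{Prob}(D_{2i-1}=y_{ij})=a_j,\qquad\operatorname{Prob}(D_{2i}=W-y_{ij}-1+\sigma_{ij})=b_j.$$

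**Dynamics and costs.** The state space in period $t$ is $[0,\dots,tW]$, and $I_1=0$. Write a state as $I=nW+y$ with $0\le y<W$, and call $n$ its *counter*.

- Period $2i-1$ has one action and no cost. Its transition is $f=W\lfloor I/W\rfloor+d$.
- Period $2i$ has actions $x\in\{0,1\}$, transition $f=I-x+d$, and cost $x\varphi_i(I)$.
- The terminal cost is $\lambda^{\min\{n,n_0\}}$.

The fee is

$$\varphi_i(nW+y)=\min\Big\{\tfrac14(\lambda-1)(1+\theta)^{S-i}\lambda^nw(y),\ \lambda^{n_0}\Big\},\qquad w(y)=b_1\min\big\{\lambda,\ r^{(\lfloor y/\ell\rfloor-1)^+}\big\}.$$

The function $w$ is nondecreasing with values in $[b_1,\lambda b_1]$, so $\varphi_i$ is nondecreasing in the state. By (4),

$$b_j/8\le w(y_{ij})\le b_j.\tag{6}$$

The DP satisfies Condition 2, and its dynamics and costs do not depend on the hidden data. It also satisfies Condition 7(i) of [Hal20], because the costs are deterministic and $\operatorname{Prob}(f_t\ge a)$ equals $1-F_t$ at an explicit point.

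**Outcomes of a stage.** In stage $i$ the counter rises by one if $D_{2i-1}+D_{2i}-x\ge W$, and otherwise it is unchanged. Since $y_{i,j+1}-y_{ij}\ge3$, there are three cases.

1. *Tie.* The two demands fall on atoms with the same index $j$. This has probability $\Delta$. The counter rises exactly when $\sigma_{ij}=1$ and $x=0$.
2. *Sure overflow.* Either the first demand is $W-2$ and the second is not $1$, or the first is $y_{ij}$ and the second is $W-2$ or an atom of index below $j$. The counter rises under both actions. The probability is $p^2r^{-k}+\sum_ja_jb_j/\eta=q$.
3. In every other case the counter stays unchanged under both actions.

Among $s$ given stages, let $X_s$ count the sure overflows and let $X_s^+$ count the sure overflows and ties together. Under every policy, the counter rises by at least $X_s$ and at most $X_s^+$.

We have $E\lambda^{X_s}=(1+\theta)^s$. After the probabilities are reweighted in proportion to $\lambda^{X_s}$, the variable $X_s^+$ is binomial with parameters $s,\mu$. Theorem 1.6 therefore gives

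$$E\big[\lambda^{X_s}\,\mathbf 1\{X_s^+\le\lceil s\mu\rceil\}\big]\ge\tfrac12(1+\theta)^s.\tag{7}$$

**Proposition 2.1.** *For all hidden data, $\frac12(1+\theta)^S\le z^*\le e(1+\theta)^S$ and $\bar V\le2e(S+1)\lambda^{h+3}z^*$.*

**Proof.** The lower bound on $z^*$ follows by applying (7) to the terminal cost. By (5), the policy that never pays costs at most

$$E\lambda^{X_S^+}=\big(1+(\lambda-1)(q+\Delta)\big)^S\le(1+\theta+\theta\eta)^S\le e^{h\eta}(1+\theta)^S.$$

Next, $q\ln\lambda\le\theta$ and $\Delta\le\eta q$, so

$$\mu\ln\lambda=\frac{(q+\theta+\Delta)\ln\lambda}{1+\theta}\le\frac{\theta}{1+\theta}+\theta\ln\lambda+\theta\eta\le\ln(1+\theta)+\theta\ln\lambda+\theta\eta.$$

As $n_0\le S\mu+3$, we obtain $\lambda^{n_0}\le e\lambda^{h+3}(1+\theta)^S$. Finally, $\bar V\le(S+1)\lambda^{n_0}$. ∎

### 2.2 The cost of wrong decisions

Fix the hidden data and a policy $\pi$. Let $n_i$ be the counter at the start of stage $i$, for $i\ge1$, and let $m_i=\lceil(i-1)\mu\rceil$. Let $\nu_i$ be the distribution of the history before stage $i$, reweighted in proportion to $\lambda^{n_i}\mathbf 1\{n_i\le m_i\}$. By (7), its normalizing constant is at least $\frac12(1+\theta)^{i-1}$.

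Let $\xi_{ij}$ be the probability that $\pi$ takes an action $x\ne\sigma_{ij}$ in stage $i$, when the history is drawn from $\nu_i$ and $D_{2i-1}=y_{ij}$. The *error rate* of $\pi$ is

$$Y=\frac1{Sk}\sum_{i,j}\xi_{ij}\in[0,1].$$

**Proposition 2.2.** $J(\pi)\ge(1+h\eta Y/1100)\,z^*$.

**Proof.** Let $V_i(n)$ be the optimal cost from the start of stage $i$ with counter $n$. We first bound its increments.

Start stage $i+1$ with counter $n$, and copy the actions of a policy that is optimal from counter $n+1$. The counter stays exactly one lower, so the fees are no larger. If $Z$ is the number of later overflows, the expected saving in terminal cost is

$$E\big[(\lambda-1)\lambda^{n+Z}\mathbf 1\{n+Z<n_0\}\big].$$

Suppose $n\le m_i$. Then $n+\lceil(S-i)\mu\rceil<n_0$, and (7) gives

$$V_{i+1}(n+1)-V_{i+1}(n)\ge\tfrac12(\lambda-1)\lambda^n(1+\theta)^{S-i}.\tag{8}$$

The right side is at most a saving in terminal cost, hence at most $\lambda^{n_0}$. So the cap in $\varphi_i$ is inactive at $I=nW+y_{ij}$. At this state,

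$$C_{2i}(I,0)-C_{2i}(I,1)=\sigma_{ij}b_j\big(V_{i+1}(n+1)-V_{i+1}(n)\big)-\varphi_i(I).$$

This equals $-\varphi_i(I)$ if $\sigma_{ij}=0$. By (6) and (8), it is at least $\varphi_i(I)$ if $\sigma_{ij}=1$. In both cases the action $x\ne\sigma_{ij}$ loses at least

$$\varphi_i(I)\ge\tfrac1{32}(\lambda-1)(1+\theta)^{S-i}\lambda^nb_j.$$

Telescoping (1) gives $J(\pi)-z^*=\sum_tE[C_t(I_t,x_t)-z_t(I_t)]$, and every summand is nonnegative. Therefore

$$J(\pi)-z^*\ge\frac{(\lambda-1)(1+\theta)^{S-1}}{64}\sum_{i,j}a_jb_j\xi_{ij}=\frac{h\Delta}{64q}(1+\theta)^{S-1}Y.$$

By (5), $\theta\le1$ and Proposition 2.1, this is at least $h\eta Yz^*/(384e)$. ∎

### 2.3 The cost of finding the hidden bits

Let $\kappa=2p\eta^2$ for comparisons and $\kappa=\ln2$ for CDF calls. In both cases $\kappa\le1$.

**Proposition 2.3.** *Suppose $L\ge\max\{\kappa^{-4},e^{80}\}$. Consider an algorithm that, for all hidden data, returns a $(1+h\eta/25000)$-optimal policy with probability at least $2/3$. In the worst case it makes more than $Sk\ln L/(800\kappa)$ queries. If it is nonadaptive, it makes more than $SkL/5$.*

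**Proof.** Draw all positions and bits independently and uniformly. *Block* $(i,j)$ consists of the queries

$$(2i-1,y)\ \text{ with }\ j\ell<y\le j\ell+L,\qquad(2i,y)\ \text{ with }\ W-j\ell-L-1\le y\le W-j\ell-1.$$

The blocks are disjoint. Outside block $(i,j)$, no CDF value depends on $(u_{ij},\sigma_{ij})$. The bit $\sigma_{ij}$ affects only the *critical query* $(2i,\,W-y_{ij}-1)$. Let $\mathcal E_{ij}$ be the event that the algorithm makes this query.

*Without the critical query, the policy guesses.* Generate the answer to each comparison by testing an independent uniform variable against the CDF value. Fix these variables, the algorithm's coins, and all hidden data except $\sigma_{ij}$.

The runs with $\sigma_{ij}=0$ and $\sigma_{ij}=1$ agree until the critical query is made. If it is never made, they return the same policy. They also have the same $\nu_i$, which involves only earlier stages. The two values of $\xi_{ij}$ then sum to $1$. Hence

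$$E\xi_{ij}\ge\tfrac12\big(1-\operatorname{Prob}(\mathcal E_{ij})\big).\tag{9}$$

*The critical query is hard to find.* Let $m=\lfloor\ln L/(40\kappa)\rfloor$, so that $\ln L/(80\kappa)\le m\le\sqrt L$. Fix all hidden data except $u_{ij}$, and stop the algorithm after its $m$th query in block $(i,j)$, if there is one.

Inside the block, $1-F_t(y)$ takes one of two values $s$ and $rs$, where $s\le p$ does not depend on $u_{ij}$. Define a reference experiment that changes only the answers in this block:

- A comparison is answered as if the tail probability were $s$.
- A CDF call is answered by one of the two possible values, chosen by a fair coin.

The Kullback–Leibler divergence of a true answer from a reference answer is at most $\kappa$. For CDF calls it is $\ln2$. For comparisons it is at most $(\eta s)^2/(s(1-s))\le2p\eta^2$. By the chain rule, the divergence between the two joint laws of $u_{ij}$ and the stopped run is at most $m\kappa$.

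In the reference experiment the run is independent of $u_{ij}$, so it contains the critical query with probability at most $m/L$. Let $\alpha$ be the corresponding true probability. The data-processing inequality gives $\alpha\ln(L/m)\le m\kappa+\ln2$, and therefore

$$\alpha\le\frac1{20}+\frac{2\ln2}{\ln L}\le\frac1{10}.$$

*Conclusion.* Suppose the algorithm makes at most $Skm/10$ queries. Then at most a tenth of the blocks receive more than $m$ queries. So the average of $\operatorname{Prob}(\mathcal E_{ij})$ over the blocks is at most $1/5$. The same holds for a nonadaptive algorithm with at most $SkL/5$ queries, since each of its queries is critical with probability at most $1/L$.

By (9), $EY\ge2/5$. Since $Y\le1$, we get $\operatorname{Prob}(Y>1/20)\ge7/19>1/3$. By Proposition 2.2, the algorithm fails on this event. Hence it fails with probability above $1/3$ for some hidden data. ∎

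### 2.4 Choice of the parameters

**Proof. (of Theorems 1.1 and 1.3(i))** We may assume that $R$ is finite, since a large finite $R$ already gives $H=G=T$. Let $S=\lfloor T/2\rfloor\ge T/3$, and add an idle period if $T$ is odd. We use three parameter settings, each with $\eta=25000\,\epsilon/h$.

| Setting | $h$ | $p$ | $k$ |
|---|---|---|---|
| (a) middle | $H/20$ | $1/2$ | $\lceil1/\eta\rceil$ |
| (b) far tail | $G/20$ | $8\gamma$ | $\lceil1/\eta\rceil$ |
| (c) many tail levels, used only if $\Lambda\ge T$ | $G/20$ | $\sqrt\gamma$ | $\lfloor\ln(1/\gamma)/(2\eta)\rfloor$ |

Since $1\le G,H\le T$, a small $\epsilon_0$ ensures $\eta\le1/3$ and $h\eta\le1$. In all three settings $h\le S$ and $k\eta\ge1$.

*Endpoint probabilities and (4).* In (a) and (b), $r^k\le e^{1+\eta}<8$. This gives $r^k\le8\lambda$ and $pr^{-k}\ge\gamma$.

In (c), $r^k\le\gamma^{-1/2}$, so again $pr^{-k}\ge\gamma$. Moreover $\theta\ge1/(10\ln(1/\gamma))$ and $q\le\gamma r^{-k}(1+k\eta)\le\gamma r^{-k}\ln(1/\gamma)$. Since $\gamma\le1/16$,

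$$\lambda\ge\frac\theta q\ge\frac{r^k}{10\gamma\ln^2(1/\gamma)}\ge\frac{r^k}{8}.$$

*Range.* In (a), $q\ge1/32$, so $\ln\lambda\le96h/T$ and $\lambda^{h+3}\le e^{15}R^{1/4}$. In (b) and (c), $q\ge4\gamma^2$, so $\lambda\le\gamma^{-2}$ and $\lambda^{h+3}\le\gamma^{-6}R^{1/10}$. By Proposition 2.1 and (3), $R$ is a range bound once $C_0$ is large.

*Support.* Let $L=\lfloor U/(k+2)\rfloor-2$, so that $W\le U$. Both $k$ and $1/\kappa$ are bounded by fixed polynomials in $T/(\gamma\epsilon)$. For large $C_0$ we thus have $L\ge\sqrt U\ge\max\{\kappa^{-4},e^{80}\}$ and $kL=\Omega(U)$.

Now apply Proposition 2.3. For comparisons it gives $\Omega(Tk\log U/(p\eta^2))$. This is $\Omega(TH^3\log U/\epsilon^3)$ in (a) and $\Omega(TG^3\log U/(\gamma\epsilon^3))$ in (b). For nonadaptive algorithms it gives $\Omega(TU)$.

For CDF calls it gives $\Omega(Tk\log U)$. If $\Lambda<T$, setting (a) has $k=\Omega((\sqrt{T\Lambda}+\Lambda)/\epsilon)$. If $\Lambda\ge T$, setting (c) has $k=\Omega(\min\{T\ln(1/\gamma),\Lambda\}/\epsilon)$, and $\sqrt{T\Lambda}\le\Lambda$. ∎

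## 3 On the propagation of CDF errors

In this section and the next, $\gamma\le1/16$ and $R\ge1/\gamma$. Let $\epsilon_1=\epsilon/100$ and $\beta=10\epsilon_1/\Lambda\le4\epsilon_1$. For $0\le p\le1/2$ define the tolerance

$$\omega(p)=\omega(1-p)=\epsilon_1\Big(\frac pT+\min\Big\{p,\ \frac{p^{3/5}}{\sqrt{T\Lambda}},\ \frac{p\ln(e/p)}{\Lambda}\Big\}\Big).\tag{10}$$

If $R=\infty$, both $\beta$ and the minimum are zero. On $[0,1/2]$ the function $\omega$ is concave and nondecreasing, and $\omega(p)\le2\epsilon_1p$. Hence $\omega$ is $2\epsilon_1$-Lipschitz on $[0,1]$.

The exponent $3/5$ lies between $1/2$ and $2/3$. Exceeding $1/2$ makes the errors summable over the tail levels. Staying below $2/3$ does the same for the query costs.

**Definition 3.1.** Two CDFs $F,F'$ on $[A,\dots,B]$ are *$\omega$-close* if $|F(y)-F'(y)|\le\min\{\omega(F(y)),\omega(F'(y))\}$ for all $y$.

**Proposition 3.2.** *Let $E,E'$ be expectations under $\omega$-close CDFs, and let $\phi\ge0$ be monotone. Then*

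$$E'\phi\le(1+2\epsilon_1)E\phi\qquad\text{and}\qquad E'\phi^{1-\beta}\le e^{3\epsilon_1/T}(E\phi)^{1-\beta}.$$

**Proof.** Let $\Gamma(p)=p+\omega(p)$. Each set $\{\phi>s\}$ is an upper or a lower tail, and $\omega$ is symmetric. So if the set has probability $p$ under the first CDF, it has probability at most $\Gamma(p)$ under the second. Integrating over $s$ proves the first inequality. It also proves the second when $R=\infty$.

Let $R<\infty$. Let $\phi^*$ be the nonincreasing function on $(0,1)$ that has the distribution of $\phi$ under the first CDF. By Fubini's theorem and Hölder's inequality,

$$E'\phi^{1-\beta}\le\int_0^\infty\Gamma\big(\operatorname{Prob}(\phi^{1-\beta}>s)\big)\,ds=\int_0^1\phi^*(u)^{1-\beta}\,\Gamma'(u)\,du\le(E\phi)^{1-\beta}\Big(\int_0^1e^{\omega'(u)/\beta}du\Big)^{\beta}.$$

Write $\omega'/\beta=v_0+v$, following the two summands of (10). Then $|v_0|\le\Lambda/(10T)$ and $v(1-u)=-v(u)$.

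The derivative at $u$ of a concave function that vanishes at zero is at most its value divided by $u$. So for $u<1/2$,

$$0\le v(u)\le\tfrac1{10}\min\big\{\sqrt{\Lambda/T}\,u^{-2/5},\ \ln(e/u)\big\}.$$

Using $\cosh v\le1+v^2e^{v}/2$ for $v\ge0$, we get

$$\int_0^1e^{v}\,du=2\int_0^{1/2}\cosh v\,du\le1+\frac{e^{1/10}\Lambda}{100\,T}\int_0^{1/2}u^{-9/10}du\le1+\frac{\Lambda}{5T}.$$

The last factor in the Hölder bound is therefore at most $\exp(3\beta\Lambda/(10T))=e^{3\epsilon_1/T}$. ∎

**Proposition 3.3.** *Consider a monotone DP under two sequences of CDFs $(F_t)$ and $(F_t')$ that are $\omega$-close in each period. Let $z_t$ be the cost-to-go functions under $(F_t)$, and let $\pi$ be $(1+\epsilon_1/T)$-greedy under $(F_t)$. The expected cost of $\pi$ under $(F'_t)$ is at most $e^{14\epsilon_1}\bar V^\beta z_1(I_1)^{1-\beta}$.*

**Proof.** Let $\Psi(w)=\bar V^\beta w^{1-\beta}/(1-\beta)$. On $(0,\bar V]$ we have $\Psi'\ge1$, so

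$$a+\Psi(b)\le\Psi(a+b)\qquad\text{whenever }a,b\ge0\text{ and }a+b\le\bar V.\tag{11}$$

Let $J'_t$ be the cost-to-go of $\pi$ under $(F'_t)$, and let $\rho=e^{4\epsilon_1/T}$. We show by backward induction that

$$J'_t(I)\le(1+2\epsilon_1)\,\rho^{T+1-t}\,\Psi(z_t(I))$$

for every state on a feasible trajectory from $I_1$. For $t=T+1$ this is (11) with $b=0$.

For $t\le T$, let $x$ be the action of $\pi$ at $I$. Put $a=Eg_t(I,x,D_t)$ and $b=Ez_{t+1}(f_t(I,x,D_t))$, both under $F_t$. Then $a+b=C_t(I,x)\le\bar V$.

Apply the first inequality of Proposition 3.2 to the monotone summands of $g_t$. Apply the second to the monotone function $z_{t+1}(f_t(I,x,\cdot))$. With the induction hypothesis and (11), this yields

$$J'_t(I)\le(1+2\epsilon_1)\big(a+\rho^{T-t}e^{3\epsilon_1/T}\Psi(b)\big)\le(1+2\epsilon_1)\,\rho^{T-t}e^{3\epsilon_1/T}\,\Psi(a+b).$$

Since $\pi$ is greedy, $\Psi(a+b)\le e^{\epsilon_1/T}\Psi(z_t(I))$, which completes the induction. Finally, $(1+2\epsilon_1)e^{4\epsilon_1}/(1-\beta)\le e^{14\epsilon_1}$. ∎

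**Corollary 3.4.** *Suppose each $\hat F_t$ is $\omega$-close to the true CDF $F_t$. Then every policy that is $(1+\epsilon_1/T)$-greedy under $(\hat F_t)$ is $(1+\epsilon)$-optimal.*

**Proof.** Let $\hat z$ be the optimum under $(\hat F_t)$. Note that $\bar V^\beta\le e^{10\epsilon_1}(z^*)^\beta$. Applying Proposition 3.3 to a true optimal policy gives $\hat z\le e^{24\epsilon_1}z^*$. Applying it to the given policy $\hat\pi$, with the two sequences exchanged, gives

$$J(\hat\pi)\le e^{14\epsilon_1}\bar V^\beta\hat z^{1-\beta}\le e^{48\epsilon_1}z^*\le(1+\epsilon)z^*.\qquad∎$$

**Remark.** We have $\omega(p)\ge\epsilon_1p/H$ for $p\le1/2$. By the Dvoretzky–Kiefer–Wolfowitz inequality, used as in [Hal20], $O(H^2\log(T/\delta)/(\gamma\epsilon)^2)$ full samples per period therefore suffice for a monotone DP. For fixed $\gamma$ and under (3), Theorem 1.1 then shows that comparisons are costlier than samples by a factor $\Omega(H/\epsilon)$.

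## 4 Approximation schemes for monotone DP

### 4.1 Approximating quantiles via comparisons

**Proposition 4.1.** *Let $F$ be a CDF on an interval of at most $U$ integers, and let $0<\alpha\le\min\{\tau,1-\tau\}$. With $O(\tau(1-\tau)\alpha^{-2}\log(U/\delta))$ comparisons one can find, with probability at least $1-\delta$, a point $y$ of the interval such that*

$$F(y-1)\le\tau+\alpha\qquad\text{and}\qquad F(y)\ge\tau-\alpha.\tag{12}$$

**Proof.** Call a point *good* if it satisfies (12) with $\alpha/2$ in place of $\alpha$. The good points form an interval that contains the $\tau$-quantile $y^*$.

A *test* at a point makes $O(\tau(1-\tau)/\alpha^2)$ comparisons there and reports whether the observed frequency exceeds $\tau$. By Chebyshev's inequality, it errs with probability at most $1/100$ when the CDF value differs from $\tau$ by at least $\alpha/2$.

Give every point weight one and run $s$ rounds, where $s$ is a multiple of three. In each round take a weighted median $y$ and test at $y-1$. If the frequency exceeds $\tau$, halve the weights of all points $\ge y$. Otherwise halve the weights of all points $\le y$.

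Each round multiplies the total weight by at most $3/4$. So the weight of $y^*$ is halved at least $s\log_2(4/3)-\log_2U$ times. This happens only when the median is good, or when it is not good and the test errs.

Take $s$ to be a large enough multiple of $\log(U/\delta)$. By Azuma's inequality, with probability at least $1-\delta/2$ there are at most $s/20$ rounds of the second kind. More than $s/3$ of the medians are then good. They are consecutive in sorted order, so the one of rank $s/3$ or the one of rank $2s/3$ is good.

For each of these two candidates, estimate $F(y-1)$ and $F(y)$ from $O(\tau(1-\tau)\alpha^{-2}\log(2/\delta))$ fresh comparisons. Accept it if the estimates satisfy (12) with $3\alpha/4$. By Bernstein's inequality, with probability at least $1-\delta/2$ every good candidate is accepted and no candidate violating (12) is. ∎

The weights are constant on at most $s+1$ intervals, so the search runs in time polynomial in its number of comparisons.

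### 4.2 Design and analysis of the approximation scheme

**Algorithm 1:** An approximation scheme for a comparison-based monotone DP.

1. Set $\tau_1=\gamma$, $\alpha_i=\omega(\tau_i)/4$ and $\tau_{i+1}=\min\{\tau_i+\alpha_i,1-\gamma\}$, until $\tau_m=1-\gamma$.
2. For every $t\le T$ and $i\le m$, find a point $y_i^t$ by Proposition 4.1, applied to $F_t$ with parameters $\tau_i$, $\alpha_i$ and $\delta/(Tm)$.
3. For $A_t\le y<B_t$, let $\hat F_t(y)=\max(\{\gamma\}\cup\{\tau_i:y^t_i\le y\})$. Let $\hat F_t(B_t)=1$.
4. Return a $(1+\epsilon_1/T)$-greedy policy for the explicit DP with CDFs $\hat F_t$, using Theorem 1.5.

Rounding each $\alpha_i$ down to a rational, by at most a factor of two, does not affect the analysis.

**Proof. (of Theorems 1.2 and 1.3(ii))** We first prove correctness. With probability at least $1-\delta$, all searches succeed. Fix $A_t\le y<B_t$, so that $\gamma\le F_t(y)\le1-\gamma$, and let $\hat F_t(y)=\tau_i$.

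Either $i=1$ or $y^t_i\le y$. In both cases $F_t(y)\ge\tau_i-\alpha_i$. If $i=m$, then $F_t(y)\le\tau_i$. Otherwise $y^t_{i+1}>y$, and

$$F_t(y)\le\tau_{i+1}+\alpha_{i+1}\le\tau_i+\tfrac34\omega(\tau_i).$$

Thus $|F_t(y)-\tau_i|\le\frac34\omega(\tau_i)$. The Lipschitz bound on $\omega$ then gives $\omega(F_t(y))\ge\frac34\omega(\tau_i)$. So $\hat F_t$ and $F_t$ are $\omega$-close, and Corollary 3.4 applies.

We now count the queries. For $2\le j\le\lceil\log_2(1/\gamma)\rceil$, let $p=2^{-j}$. By (10), $p/\omega(p)\le h_j/\epsilon_1$, where

$$h_j=\min\Big\{T,\ 1+\sqrt{T\Lambda}\,2^{-2j/5}+\frac{2\Lambda}{j}\Big\}.$$

There are $O(h_j/\epsilon)$ levels with $\min\{\tau_i,1-\tau_i\}\in[p,2p]$. Each of them costs $O(2^jh_j^2\epsilon^{-2}\log(TUm/\delta))$ comparisons per period, and $m=O(T\log(1/\gamma)/\epsilon)$. Since $\Lambda\ge\ln(1/\gamma)$,

$$\sum_j2^jh_j^3=O\Big(\min\Big\{\frac{T^3}\gamma,\ (T\Lambda)^{3/2}+\frac{\Lambda^3}{\gamma\ln^3(1/\gamma)}\Big\}\Big).$$

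If $\Lambda\le T$, the second entry of the minimum equals $H^3+G^3/\gamma$. If $\Lambda>T$, then $(T\Lambda)^{3/2}\le\Lambda^3=O(\Lambda^3/(\gamma\ln^3(1/\gamma)))$, so the minimum is $O(G^3/\gamma)$. This proves Theorem 1.2.

With CDF calls, step 2 is an exact binary search that uses $O(\log U)$ calls per level. The number of levels is $O(\sum_jh_j/\epsilon)$, and

$$\sum_jh_j=O\Big(\min\Big\{T\ln\frac1\gamma,\ \sqrt{T\Lambda}+\Lambda\ln\ln\frac1\gamma\Big\}\Big).$$

This proves Theorem 1.3(ii). ∎

## 5 An approximation scheme for convex DP

A convex DP needs only sums of CDF values, and random thresholds estimate these without any search.

**Proof. (of Theorem 1.4)** Fix a period and omit its index. Let $\eta=\epsilon/(100T)$ and

$$\ell^-(y)=E(y-D)^+=\sum_{s=A}^{y-1}F(s),\qquad\ell^+(y)=E(D-y)^+=\sum_{s=y}^{B-1}(1-F(s)).$$

Both functions are monotone and 1-Lipschitz. Also $\ell^-(y)\ge\gamma(y-A)$ and $\ell^+(y)\ge\gamma(B-y)$.

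*Estimation.* For each $j=0,\dots,\lceil\log_2U\rceil$, make $O(\log(TU/\delta)/(\gamma\eta^2))$ comparisons at independent thresholds $Z$, uniform on $[A,\dots,A+2^j-1]$. If $2^{j-1}<y-A\le2^j$, then

$$\operatorname{Prob}(D\le Z<y)=2^{-j}\ell^-(y)\ge\gamma/2.$$

Treat $\ell^+$ symmetrically. By Chernoff's bound, with probability at least $1-\delta$ the resulting estimates have relative error at most $\eta$, for all $y$ and all periods. The queries are nonadaptive, and their number is as claimed.

*Fitting a distribution.* Take a grid of $O(\log U/(\gamma\eta))$ points that contains $A$ and $B$, in which consecutive points $y<y'$ satisfy $y'=y+1$ or $y'-y\le\gamma\eta\min\{y-A,B-y'\}$. In the second case, $\ell^\pm$ varies by a factor of at most $1+\eta$ on $[y,y']$.

By linear programming, find a distribution on the grid whose functions $\hat\ell^\pm$ are such that each estimate at a grid point lies between $(1-\eta)\hat\ell^\pm$ and $(1+\eta)\hat\ell^\pm$. One exists, because mean-preserving rounding of $D$ to its neighboring grid points leaves $\ell^\pm$ unchanged on the grid. Then $\hat\ell^\pm$ and $\ell^\pm$ agree everywhere within a factor $K=(1+\eta)^2/(1-\eta)\le e^{4\eta}$.

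*The policy.* A nonnegative convex function of $d\in[A,\dots,B]$ is a nonnegative combination of $1$ and the functions $(d-y)^+$ and $(y-d)^+$. Its true and fitted expectations therefore agree within a factor $K$.

By Theorem 1.5, this applies to $g_t+z_{t+1}\circ f_t$ and to $g_t+\hat z_{t+1}\circ f_t$, where $\hat z_t$ is the fitted cost-to-go. Backward induction gives $\hat z_1\le K^Tz_1$. It also shows that a $(1+\eta)$-greedy policy for the fitted DP has true cost at most

$$\big((1+\eta)K\big)^T\hat z_1(I_1)\le e^{9\eta T}z^*\le(1+\epsilon)z^*.\qquad∎$$

## 6 Concluding remarks

Under (3), the number of comparisons needed to prepare a near-optimal policy for a monotone DP is now known within a constant factor. An optimal algorithm can choose its queries from the supports and the parameters alone, without looking at the costs or the dynamics.

Three questions remain open:

1. Theorem 1.3 leaves a gap of $O(\log\log(1/\gamma))$ for intermediate ranges.
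2. We do not know whether the factor $T^3$ in Theorem 1.4 is necessary.
3. Our hard instances contain many decisions, of which a single run meets only a few. Estimating $z^*$, or querying while the policy runs, may be substantially cheaper.
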